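# The $\epsilon^{-3/2}$ Rate of Perturbed Gradient Descent Is Optimal for High-Dimensional Bilevel Problems with a Smooth PL Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to handle a nonconvex lower level is to minimize the upper-level objective $f$ subject to $h:=\|\nabla_y g\|^2=0$. Abolfazli, Sharifi, Fazlyab and Yazdandoost Hamedani gave a perturbed gradient method that reaches squared KKT residual $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations under the Polyak–Łojasiewicz (PL) condition $\|\nabla_y g\|\le\kappa\|\nabla h\|$, and in $\mathcal O(\epsilon^{-3})$ iterations without it. We determine the dimension-free oracle complexity in the setting that their proofs use: $f$ is smooth, Lipschitz and bounded below, $\nabla_y g$ and $\nabla h$ are Lipschitz, and the start is nearly feasible. With these constants normalized to one, the complexity is
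$$\Theta\big(\min\{\kappa\,\epsilon^{-3/2},\ \epsilon^{-2}\}\big)$$
for all $\kappa\in[4,\infty]$ and all small $\epsilon$. Their first rate is therefore optimal in $\epsilon$, and their second improves to $\epsilon^{-2}$ and no further. The lower bound holds for randomized algorithms that see derivatives of every order, even when the lower level is scalar and strongly convex. The upper bound needs only gradients of $f$ and $g$. For fixed finite $\kappa$, we also show that $\epsilon^{-3/2}$ remains optimal if the Jacobian of $\nabla_y g$ is additionally $\nu$-Hölder with $\nu<1/2$, whereas a second-order method beats it for every $\nu>1/2$.

## 1 Introduction

In bilevel optimization, the feasible set of one problem is defined by the solutions of another. Hyperparameter selection, meta-learning and adversarial training all lead to problems of the form
$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{y'} g(x,y').\tag{BLO}$$
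When the lower-level minimizer $y^\star(x)$ is unique, we write $\ell(x)=f(x,y^\star(x))$ for the implicit objective. When $g(x,\cdot)$ is nonconvex, one usually asks only for lower-level stationarity and solves
$$\min_{x,y} f(x,y)\quad\text{s.t.}\quad h(x,y):=\|\nabla_y g(x,y)\|^2=0.\tag{1}$$

The perturbed gradient method of Abolfazli et al. [1] finds an $\epsilon$-KKT point of (1) in $\mathcal O(\epsilon^{-3/2})$ iterations if $h$ satisfies the PL condition. Throughout, $\epsilon$ bounds *squared* residuals. Methods for strongly convex or PL lower levels reach the faster rate $\tilde{\mathcal O}(\epsilon^{-1})$ [2, 3], so it is natural to suspect that the exponent $3/2$ can be lowered.

Those methods, however, assume that $g$ has Lipschitz second derivatives. The proofs in [1] need only a Lipschitz gradient for the scalar function $h$. Since $h$ is a square, this leaves room for the feasible set to be very strongly curved. We show that this room costs exactly a factor $\epsilon^{-1/2}$.

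### 1.1 Existing Approaches for Proving Lower Bounds

We first explain why the two direct reductions from single-level optimization do not give this result.

**Ignoring the Lower Level:** One can take $g=\frac12\|y\|^2$ and use the hard function of Carmon et al. [4] as $f$. This cannot force more than $\mathcal O(\epsilon^{-1})$ queries, because gradient descent solves such instances at that cost.

**Hiding the Objective in the Solution Map:** One can instead take $f=y$ and $\nabla_y g=y-\ell(x)$. To force $\epsilon^{-3/2}$ queries, $\ell$ must have curvature of order $\epsilon^{-1/2}$. The Hessian of $h$ then contains the term $-2(y-\ell)\nabla^2\ell$, which is bounded only where $|y-\ell|=\mathcal O(\sqrt\epsilon)$. Moreover, at this scale the function of [4] has gradients as large as $\epsilon^{-1/4}$. Scaling $g$ down destroys the PL constant.

### 1.2 Related Works

The method of [1] is closely related to dynamic barrier gradient descent [5], which Cao et al. [6] analyze for nonconvex simple bilevel problems. For equality constraints and a nearly feasible start, Grapiglia [7] shows that the quadratic penalty method needs $\tilde{\mathcal O}(\epsilon^{-2})$ evaluations. Goyens and Grapiglia [8] improve this to $\tilde{\mathcal O}(\epsilon^{-3/2})$ under a PL condition on the constraint violation. Our Theorem 4.2 is their penalty argument with a fixed penalty, combined with a finite-difference estimate of $\nabla h$. Finite differences are standard in bilevel optimization when Hessians are Lipschitz [9], and we observe that smoothness of $h$ suffices.

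The noiseless lower bounds that we know for a strongly convex lower level, such as [10], sharpen the dependence on the condition number at the rate $\epsilon^{-1}$. The larger exponents in [11, 12] come from stochastic oracles. We know of no earlier lower bound for the setting of [1] with an exponent above one.

Our construction uses the zero-chain method, monotone chains and random rotations of Carmon et al. [4]. The simulation argument for randomized algorithms is also standard; see, for example, [13]. The closest construction is that of Kornowski [14], who nests one chain inside another to obtain a Lipschitz nonsmooth function that is hard for zero-respecting algorithms. We need a different property: the hard function must lie within $\mathcal O(\epsilon)$ of a function with unit curvature. Finally, our upper bound under Hölder continuity combines the prox-linear method [15, 16] with Hölder regularization [17].

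| Result | PL for $h$ | Oracle for $g$ | Complexity |
|---|---|---|---|
| Perturbed gradient descent [1] | yes | 2nd order | $\mathcal O(\epsilon^{-3/2})$ |
| Perturbed gradient descent [1] | no | 2nd order | $\mathcal O(\epsilon^{-3})$ |
| Quadratic penalty [8] | yes | 2nd order | $\tilde{\mathcal O}(\epsilon^{-3/2})$ |
| Quadratic penalty [7] | no | 2nd order | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| **Theorem 4.1** | $\kappa\in[4,\infty]$ | any order | $\Omega(\min\{\kappa\epsilon^{-3/2},\epsilon^{-2}\})$ |
| **Theorem 4.2** | $\kappa\in[4,\infty]$ | 1st order | $\mathcal O(\min\{\kappa\epsilon^{-3/2},\epsilon^{-2}\})$ |

*Table 1: Bounds for problem (1) with smooth $f$ and $h$ and a nearly feasible start. The value $\kappa=\infty$ means that no PL condition is imposed.*

### 1.3 Contribution

Our main result is the lower bound in Table 1, proved under Assumptions 2.1–2.3 in a dimension polynomial in $1/\epsilon$. It is tight in both $\epsilon$ and $\kappa$. In this setting, randomization, higher derivatives and lower-level convexity do not improve the rate of [1].

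We then ask how much additional smoothness is needed to beat that rate. For fixed finite $\kappa$ and a $\nu$-Hölder Jacobian of $\nabla_y g$, the optimal exponent is
$$\min\Big\{\frac32,\ \frac{1+\nu}{2\nu}\Big\}.$$
The bounds match up to constants for $\nu<1/2$, and up to an arbitrarily small loss in the exponent for $1/2\le\nu<1$.

Both lower bounds come from one construction. We build a hard implicit objective $\ell=F+P$ in which $F$ has unit curvature, while $P$ is highly curved but has size $\mathcal O(\epsilon)$ and a small gradient. We place $F$ in the upper level. We place $P$ in a thin slab of the lower level where $\nabla_y g=\mathcal O(\sqrt\epsilon)$, so that squaring hides its curvature.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Write $z=(x,y)$ and $r(z)=\nabla_y g(z)$, and let $J(z)$ be the Jacobian of $r$. Then $h=\|r\|^2$ and $\nabla h=2J^\top r$. Norms are Euclidean or operator norms, and vector inequalities are coordinatewise. We always set $\delta=\sqrt\epsilon\le1$.

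**Assumption 2.1 (Upper level).** The gradient of $f$ is $1$-Lipschitz, $\|\nabla f\|\le1$, and $f(0)-\inf f\le1$.

**Assumption 2.2 (Lower level).** The function $g$ is $C^2$, $\|J\|\le1$, $\nabla h$ is $1$-Lipschitz, and $h(0)\le\epsilon/2$.

**Assumption 2.3 (Lower-level gradient PL).** For all $z$, $\|r(z)\|\le\kappa\|\nabla h(z)\|$. For $\kappa=\infty$ this imposes nothing.

The next assumption is used only in Theorem 4.4.

**Assumption 2.4 (Hölder Jacobian).** For all $z,z'$, $\|J(z)-J(z')\|\le\|z-z'\|^\nu$.

Appendix A compares these assumptions with those stated in [1].

**Definition 2.1** ([1]). A pair $(z,\lambda)$ with $\lambda\in\mathbb R$ is an *$\epsilon$-KKT point* if $h(z)\le\epsilon$ and $\|\nabla f(z)+\lambda\nabla h(z)\|^2\le\epsilon$.

### 2.2 Oracle Model

A query at $z$ returns $f(z)$, $g(z)$ and all partial derivatives of $f$ and $g$ that exist at $z$. An algorithm chooses its queries and its output as arbitrary measurable functions of earlier answers and a random seed.

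**Definition 2.2.** Let $\mathcal K(\epsilon,\kappa)$ be the least $K$ with the following property. For all dimensions $n,m$, some algorithm makes at most $K$ queries and returns an $\epsilon$-KKT point with probability at least $1/2$ on every instance satisfying Assumptions 2.1–2.3. Define $\mathcal K_\nu(\epsilon,\kappa)$ in the same way with Assumption 2.4 added.

## 3 Proposed Construction

The construction has three steps. We build long chains with small gradients, split such a chain into a smooth part and a small part, and embed the two parts in a bilevel problem.

### 3.1 Ladders

Suppose that each coordinate of $\mathbb R^N$ has a *rank* in $\{1,\dots,T\}$. Let $\Pi_t$ set the coordinates of rank greater than $t$ to zero, and let
$$O_t=\{v\in\mathbb R^N:\ |v_j|<1/4\text{ for every coordinate $j$ of rank at least }t\}.$$
These sets are open and increase with $t$, and $\Pi_tO_t\subseteq O_t$.

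**Definition 3.1.** Let $A\ge1$ and $1\le G\le\sqrt T$. A $C^\infty$ function $Q:\mathbb R^N\to[0,\infty)$ is an *$(A,G)$-ladder of depth $T$* if:

- **(L1)** $Q=Q\circ\Pi_t$ on $O_t$ for every $t\le T$;
- **(L2)** $Q\le1/2$ on $O_T$;
- **(L3)** $\nabla Q\ge0$, and $\partial_jQ(v)=0$ whenever $v_j\ge2T$;
- **(L4)** $\|\nabla Q(v)\|\ge1/(AT)$ whenever $v\ge-1$ and $Q(v)<1$;
- **(L5)** $\|\nabla Q\|\le AG/T$ and $\|\nabla^2Q\|\le A/T$.

Thus $Q$ measures progress. It reveals one rank at a time, and on $\{v\ge-1\}$ it has no small gradient until the progress reaches one.

Fix three $C^\infty$ functions on $\mathbb R$:

- $\psi$ is nonincreasing, equals $1$ on $(-\infty,1/2]$, and equals $0$ on $[1,\infty)$.
- $\pi$ is nondecreasing with values in $[0,3]$, is constant on $(-\infty,-2]$ and on $[2,\infty)$, and has $\pi'\ge1$ on $[-1,1]$.
- $\theta$ is nondecreasing, vanishes on $(-\infty,1/4]$, is constant on $[2,\infty)$, and has $\theta'\ge1+6|\psi'|$ on $[1/2,1]$.

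Then $\theta(1)\ge1$, and $\theta'\ge6|\psi'|$ everywhere. Fix an integer $M\ge\max\{12,\sup\theta\}$, and put
$$\Lambda(q,t)=\pi(q)+(1-\psi(q))\,\pi(t)\in[0,6].$$

Given a ladder $Q$ of depth $T$ and an integer $B\ge1$, take $\bar B=2MB$ blocks of variables $(w_i,u_i)\in\mathbb R^N\times\mathbb R$. Write
$$t_i=u_i/T,\qquad \psi_i=\psi(t_i),\qquad D_i=\sum_{j<i}\psi_j,\qquad \Lambda_i=\Lambda(Q(w_i),t_i),$$
and define
$$S_0=\sum_{i=1}^{\bar B}\theta(t_i),\qquad S_1=\sum_{i=1}^{\bar B}\psi_i\,\psi(D_i)\,\Lambda_i,\qquad S=S_0+S_1.\tag{2}$$
A coordinate of $w_i$ with old rank $s$ receives rank $\min\{(i-1)T+s,BT\}$. The coordinate $u_i$ receives rank $\min\{iT,BT\}$.

In block $i$, climbing the ladder $Q(w_i)$ uncovers $u_i$. Increasing $u_i$ records the progress in the slowly varying term $S_0$. It also erases block $i$ from $S_1$ and opens the next block. The erasure keeps $S_1$ bounded independently of $B$.

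**Lemma 3.1.** *Let $Q$ be an $(A,G)$-ladder of depth $T$. With an absolute constant $C$, the functions in (2) satisfy:*

*(a) $S_0$ and $S_1$ each satisfy (L1) with depth $BT$.*

*(b) $0\le S_0\le M\bar B$ and $0\le S_1\le12$ everywhere, and $S\le\bar B/2$ on $O_{BT}$.*

*(c) $\nabla S\ge0$, and $\partial_jS(v)=0$ whenever $v_j\ge2T$.*

*(d) $\|\nabla S(v)\|\ge1/(AT)$ whenever $v\ge-1$ and $S(v)<\bar B$.*

*(e) $\|\nabla S_0\|\le C\sqrt B/T$, $\ \|\nabla^2S_0\|\le C/T^2$, $\ \|\nabla S_1\|\le CAG/T$, and $\|\nabla^2S_1\|\le CA^2/T$.*

*Consequently, for each integer $k\ge1$ there is a constant $A_k$ with the following property. Whenever $T$ is the $k$-th power of a positive integer, there is an $(A_k,T^{1/(2k)})$-ladder of depth $T$ in dimension at most $(4M)^kT$.*

*Proof.* See Appendix B.1.

### 3.2 A Small Perturbation of a Smooth Function

The next result shows that a perturbation of size $\mathcal O(\delta^2)$ can multiply the cost of finding a stationary point by any factor $T$, while its gradient grows only as a small power of $T$.

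**Proposition 3.2.** *For each integer $k\ge1$ there are $C,c>0$ such that the following holds. Let $0<\delta\le c$, let $T$ be the $k$-th power of a positive integer, and let $G=T^{1/(2k)}$. In a dimension $n$ polynomial in $T/\delta$, there is a random pair of $C^\infty$ functions $F,P:\mathbb R^n\to\mathbb R$ such that every realization has $F$ coercive and*
$$\|\nabla F\|\le\tfrac12,\qquad\|\nabla^2F\|\le1,\qquad F(0)-\inf F\le\tfrac12,$$
$$P(0)=0,\qquad|P|\le C\delta^2,\qquad\|\nabla P\|\le C\delta G,\qquad\|\nabla^2P\|\le CT.$$
*Suppose a randomized algorithm makes fewer than $cT/\delta^2$ queries, each returning the values and all derivatives of both $F$ and $P$. Then its output $x$ satisfies $\|\nabla(F+P)(x)\|\le2\delta$ with probability at most $1/10$.*

*Proof.* See Appendix B.2.

### 3.3 The Bilevel Instance

Fix a $C^\infty$ function $X$ with $X(t)=t$ on $[-1,1]$ and $X=0$ outside $[-2,2]$. Fix also a $C^\infty$ function $\varphi$ with $\varphi(y)=y/2$ for $y\ge-1/4$, and with $0\le\varphi'\le1/2$, $0\le\varphi''\le1$ and $\varphi\ge-1/2$ everywhere. Such a $\varphi$ is obtained by letting $\varphi'$ rise from $0$ to $1/2$ on $[-1,-1/4]$.

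For $\kappa\in[4,\infty]$ and $\delta\le1/32$, set
$$\sigma=\max\{1/\kappa,\,8\delta\}\le\tfrac14,\qquad\omega=2\delta/\sigma\in[8\delta,\tfrac14].$$
With $F,P$ from Proposition 3.2, our instance has a scalar lower-level variable:
$$f(x,y)=F(x)+\varphi(y),\qquad g(x,y)=\sigma\Big(\frac{y^2}{2}-2\omega X(y/\omega)P(x)\Big).\tag{3}$$

**Lemma 3.3.** *There is $C_*\ge1$, depending only on $k$, such that the following hold whenever $C_*\delta G\le1/2$.*

*(a) Assumptions 2.1 and 2.3 hold, $\|J\|\le1$, and $h(0)=0$. Moreover, $\sigma/2\le\nabla^2_{yy}g\le3\sigma/2$ and $\ell=F+P$.*

*(b) If $20C_*\sigma\delta T\le1$, then Assumption 2.2 holds.*

*(c) For $\nu\in(0,1)$, $J$ is $\nu$-Hölder with constant $C_*(\delta G)^{1-\nu}T^\nu$.*

*(d) If $|r(x,y)|\le\delta$ and $\|\nabla f(x,y)+\mu\nabla r(x,y)\|\le\delta$ for some $\mu\in\mathbb R$, then $\|\nabla(F+P)(x)\|\le2\delta$. This applies to every $\epsilon$-KKT point, with $\mu=2\lambda r(x,y)$.*

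*Proof.* See Appendix B.3.

## 4 Complexity Analysis

We begin with the lower bound.

**Theorem 4.1.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for all $\kappa\in[4,\infty]$ and $0<\epsilon\le\epsilon_0$, with $m=1$ and some $n$ polynomial in $1/\epsilon$. For every randomized algorithm that makes at most*
$$c\,\min\{\kappa\,\epsilon^{-3/2},\ \epsilon^{-2}\}$$
*queries, there is an instance satisfying Assumptions 2.1–2.3 on which it returns an $\epsilon$-KKT point with probability at most $1/10$. The instance is $C^\infty$, has $h(0)=0$, and has $g(x,\cdot)$ strongly convex with condition number at most $3$. The same bound holds for finding $x$ with $\|\nabla\ell(x)\|^2\le\epsilon$.*

*Proof.* See Appendix B.4.

A penalty method attains this bound without evaluating second derivatives.

> **Algorithm 1: First-Order Penalty Method**
>
> Set $z_0=0$ and $\lambda=\min\{2\kappa/\delta,\,2/\epsilon\}$. For $t=0,1,\dots$:
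>
> 1. Compute $r_t=\nabla_y g(z_t)$ and $s_t=\delta/\big(6\lambda(1+\|r_t\|)\big)$.
> 2. Set $d_t=\nabla f(z_t)+\frac{2\lambda}{s_t}\big(\nabla g(z_t+s_t(0,r_t))-\nabla g(z_t)\big)$.
> 3. If $\|d_t\|\le3\delta/4$, return $(z_t,\lambda)$. Otherwise set $z_{t+1}=z_t-d_t/(1+\lambda)$.

**Theorem 4.2.** *Under Assumptions 2.1–2.3, Algorithm 1 returns an $\epsilon$-KKT point after at most $22(1+\lambda)/\epsilon$ updates. Each iteration uses two first-order queries.*

*Proof.* See Appendix B.5.

Together, the two theorems give the exact order of the complexity.

**Corollary 4.3.** *Uniformly over $\kappa\in[4,\infty]$ and $0<\epsilon\le\epsilon_0$,*
$$\mathcal K(\epsilon,\kappa)=\Theta\big(\min\{\kappa\,\epsilon^{-3/2},\ \epsilon^{-2}\}\big).$$

*Remark 4.1.* For fixed finite $\kappa$, the exponent in [1, Corollary 4.3] is therefore optimal. Without the PL condition, the optimal exponent is $2$, in place of the exponent $3$ in [1, Corollary 4.5]. The PL condition stops helping when $\kappa$ reaches order $\epsilon^{-1/2}$.

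The hard instances depend on $\epsilon$, and their third derivatives grow as $\epsilon\to0$. Hence they do not contradict the faster rates known for Lipschitz Hessians. The next theorem locates the amount of continuity at which improvement begins.

**Theorem 4.4.** *Fix $\kappa\in[4,\infty)$ and $\nu\in(0,1)$. As $\epsilon\to0$, the complexity under Assumptions 2.1–2.4 satisfies:*

*(a) If $\nu<1/2$, then $\mathcal K_\nu(\epsilon,\kappa)=\Theta(\epsilon^{-3/2})$.*

*(b) If $\nu\ge1/2$, then $\mathcal K_\nu(\epsilon,\kappa)=\mathcal O\big(\epsilon^{-\frac{1+\nu}{2\nu}}\big)$, and $\mathcal K_\nu(\epsilon,\kappa)=\Omega\big(\epsilon^{-\frac{1+\nu}{2\nu}+\eta}\big)$ for every $\eta>0$.*

*The constants may depend on $\kappa,\nu,\eta$. The upper bound in (b) uses the full matrix $J$ and solves one convex subproblem per query.*

*Proof.* See Appendix B.6.

## 5 Conclusion

We determined the dimension-free complexity of problem (1) from a nearly feasible start when smoothness is imposed on $h$. The rate $\epsilon^{-3/2}$ of perturbed gradient descent is optimal under the PL condition, and the optimal rate without that condition is $\epsilon^{-2}$. Under the PL condition, Hölder continuity of the Jacobian of $\nabla_y g$ lowers the exponent exactly when the Hölder exponent exceeds $1/2$. We leave open the complexity in fixed dimension and whether the loss $\eta$ in Theorem 4.4(b) can be removed.

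# Appendices

## A Discussion on Related Works

*Remark A.1.* We compare our assumptions with those stated in [1].

- **Smoothness of $h$.** Lemma C.1 of [1] shows that $h$ is $L_h$-Lipschitz. The convergence proofs then use $L_h$ as a Lipschitz constant of $\nabla h$, so we assume the latter directly. It cannot simply be dropped. In Lemma 3.3, take the largest $k$-th power $T$ with $C_*\delta T^{1/(2k)}\le1/2$. All other parts of Assumptions 2.1–2.3 hold, and Proposition 3.2 with Lemma 3.3(d) gives the lower bound $\Omega(\epsilon^{-k-1})$ for every fixed $k$.

- **Boundedness of $\nabla_y g$.** This is assumed in [1], where it serves only to define $L_h$. We omit it because it conflicts with the global PL condition. Assumptions 2.2 and 2.3 give
$$h(z+\nabla h(z))\ge h(z)+\tfrac12\|\nabla h(z)\|^2\ge\Big(1+\frac1{2\kappa^2}\Big)h(z),$$
so for finite $\kappa$ a bounded $h$ vanishes identically.

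- **A bounded variant.** The query bound of Theorem 4.1 persists if one requires $|\nabla_y g|\le2$ and imposes PL only on $\{h\le1\}$. Choose a smooth odd function $s$ with $s(t)=t$ on $[-1,1]$, $|s|\le2$, $0\le s'\le1$ and $|s''|\le1$. Replace $\sigma y^2/2$ in (3) by $\int_0^y s(\sigma t)\,dt$. Nothing changes on $\{h\le1\}=\{|y|\le1/\sigma\}$. Outside this set, $\|J\|\le\sigma$ and $\|\nabla^2h\|\le6\sigma^2\le1$. The modified lower level is convex, though no longer globally strongly convex.

- **Initialization and existence of a KKT point.** The algorithm of [1] also starts from $h(z_0)=\mathcal O(\epsilon)$. Our instances satisfy its Assumption 2.3 as well. Indeed, $\ell$ is coercive, and any minimizer $\bar x$ gives $r=0$ and $\nabla f-\nabla r/(2\sigma)=0$ at $(\bar x,2P(\bar x))$.

## B Proofs

Constants denoted by $C$ and $c$ may change from line to line. They are absolute in B.1 and may depend on $k$ in B.2 and B.3.

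### B.1 Proof of Lemma 3.1

**(a)** The case $t=BT$ is trivial. Otherwise write $t=(i-1)T+s$ with $1\le s\le T$ and $i\le B$, and consider a point of $O_t$.

For $j\ge i$ we have $|u_j|<1/4$, so $\theta(t_j)=0$ and $\psi_j=1$. In particular, $D_j\ge1$ for $j>i$. Hence all terms of $S_0$ with index at least $i$ vanish, as do all terms of $S_1$ with index greater than $i$. Terms with index less than $i$ involve only ranks at most $(i-1)T$.

The remaining term is $\psi(D_i)\Lambda_i$. If $s=T$, it involves only ranks at most $t$. If $s<T$, then $w_i$ lies in the set $O_s\subseteq O_T$ of the ladder $Q$. By (L2) and (L1),
$$\Lambda_i=\pi(Q(w_i))=\pi(Q(\Pi_sw_i)).$$
Thus on $O_t$ both sums are given by formulas involving only ranks at most $t$. Since $\Pi_tO_t\subseteq O_t$, this proves (a).

**(b)** Let $I=\{i:D_i\le1\}$. This is an initial segment of the indices, and its last element shows that
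$$\sum_{i\in I}\psi_i\le2.\tag{4}$$
The terms of $S_1$ with $i\notin I$ vanish near the given point. Hence $S_1\le12$. The bound on $S_0$ is immediate. On $O_{BT}$ we have $\theta(t_i)=0$ for $i\ge B$, so
$$S\le M(B-1)+12\le MB=\bar B/2.$$

**(c)** Differentiation gives
$$\nabla_{w_i}S=\psi_i\,\psi(D_i)\big[\pi'(Q(w_i))-\psi'(Q(w_i))\pi(t_i)\big]\nabla Q(w_i),\tag{5}$$
$$\begin{aligned}T\,\partial_{u_i}S={}&\big[\theta'(t_i)+\psi'(t_i)\psi(D_i)\Lambda_i\big]+\psi_i\,\psi(D_i)\big(1-\psi(Q(w_i))\big)\pi'(t_i)\\&+\psi'(t_i)\sum_{j>i}\psi_j\,\psi'(D_j)\Lambda_j.\end{aligned}\tag{6}$$
Since $\psi'\le0$ and $\theta'\ge6|\psi'|$, the vector (5) and all three terms of (6) are nonnegative. Expression (6) vanishes when $t_i\ge2$. The corresponding claim for the coordinates of $w_i$ follows from (L3).

**(d)** Since $S<\bar B$ and $\theta(1)\ge1$, some $t_i$ is less than $1$. Take the first such $i$, so that $D_i=0$ and $\psi(D_i)=1$. There are three cases.

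- If $t_i\ge1/2$, the first term of (6) is at least $1$.
- If $t_i<1/2$ and $Q(w_i)\ge1$, the second term of (6) equals $\pi'(t_i)$. This is at least $1$ because $t_i\ge-1$.
- If $t_i<1/2$ and $Q(w_i)<1$, then (5) gives $\nabla_{w_i}S\ge\nabla Q(w_i)\ge0$, and (L4) applies.

In each case $\|\nabla S\|\ge1/(AT)$.

**(e)** The bounds on $S_0$ hold because it is separable. For $S_1$, let dots denote derivatives along a fixed unit vector, whose $u_i$-component we call $\xi_i$.

Since $\psi\ge0$ on $\mathbb R$, Taylor's inequality gives $(\psi')^2\le2\psi\sup|\psi''|$. Therefore
$$|\dot\psi_i|\le C\sqrt{\psi_i}\,|\xi_i|/T,\qquad|\ddot\psi_i|\le C\xi_i^2/T^2.$$
By (4) and the Cauchy–Schwarz inequality, $\sum_{i\in I}|\dot\psi_i|\le C/T$ and $\sum_{i\in I}|\ddot\psi_i|\le C/T^2$. As $I$ is an initial segment, $|\dot D_i|\le C/T$ and $|\ddot D_i|\le C/T^2$ for $i\in I$.

For the weights $b_i=\psi_i\psi(D_i)$, the product rule and (4) now give
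$$\sum_{i\in I}b_i\le2,\qquad\sum_{i\in I}|\dot b_i|\le\frac CT,\qquad\sum_{i\in I}|\ddot b_i|\le\frac C{T^2}.$$
The first and second derivatives of $\Lambda$ are bounded. By (L5) and $G^2\le T$,
$$|\Lambda_i|\le6,\qquad|\dot\Lambda_i|\le\frac{CAG}T,\qquad|\ddot\Lambda_i|\le C\Big(\frac{A^2G^2}{T^2}+\frac AT\Big)\le\frac{CA^2}T.$$
Differentiating $\sum_{i\in I}b_i\Lambda_i$ once and twice proves (e).

**Existence of ladders.** By (a)–(e), $S/\bar B$ is a $(CA^2,\max\{G,\sqrt B\})$-ladder of depth $BT$. Its dimension is $\bar B(N+1)\le4MBN$.

For $N=T=G=1$, the function $Q=\theta+\pi/6$ is a ladder with an absolute constant $A$. Indeed, $Q\le1/2$ on $(-1/4,1/4)$. If $v\ge-1$ and $Q(v)<1$, then $v\in[-1,1)$ and so $Q'(v)\ge1/6$. The other properties are immediate.

Starting from this ladder and applying the construction $k$ times with the same $B$ gives depth $B^k$ and $G=\sqrt B$. ∎

### B.2 Proof of Proposition 3.2

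Take an $(A,G)$-ladder of depth $T$ with $A=A_k$. Apply (2) once more, with an integer $B$ chosen in Step 5. From now on, $N$, the ranks, $O_t$ and $\Pi_t$ refer to the domain of $S$. Set $R=16TN$, and note that $N\ge\bar B$.

**Step 1: A penalty for negative coordinates.** Let $\mathcal C=[-1/2,\infty)^N$. For $s\ge1$, let $\hat H_s$ be the Moreau envelope of $\operatorname{dist}(\cdot,\mathcal C)$ with parameter $s$. It is nonnegative and lies between $\operatorname{dist}(\cdot,\mathcal C)-s/2$ and $\operatorname{dist}(\cdot,\mathcal C)$. Its gradient is $(1/s)$-Lipschitz and equals
$$\nabla\hat H_s(v)=\frac{v-\operatorname{proj}_{\mathcal C}v}{\max\{s,\operatorname{dist}(v,\mathcal C)\}}.$$
Let $H_s$ be the convolution of $\hat H_s$ with a fixed smooth probability density supported in the ball of radius $1/8$. Then
$$H_s\ge0=H_s(0),\qquad\|\nabla H_s\|\le1,\qquad\|\nabla^2H_s\|\le1/s,\qquad|H_1-H_T|\le T/2.$$
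Also $\nabla H_s\le0$, and $\partial_jH_s(v)=0$ when $v_j\ge-3/8$. In particular, $H_s$ satisfies (L1). If some $v_j<-1$, then $\|\nabla\hat H_1(v)\|\ge1/2$, and hence
$$\|\nabla H_1(v)\|\ge\tfrac12-\tfrac18=\tfrac38.\tag{7}$$

**Step 2: The two parts.** Put
$$E_0=H_T-TS_0-R,\qquad E_1=H_1-H_T-TS_1,\qquad E=E_0+E_1=H_1-TS-R.$$
Both $E_0$ and $E_1$ satisfy (L1), and $E(v)\le0$ for $\|v\|\le R$.

Let $U\in\mathbb R^{n\times N}$ be a uniformly random matrix with orthonormal columns. Define
$$\zeta(x)=\psi(\|x\|/R),\qquad W(\rho)=\int_0^\rho\big(1-\psi(2s/R)\big)\,ds,$$
$$\Phi_0(x)=\zeta(x)E_0(U^\top x)+W(\|x\|),\qquad\Phi_1(x)=\zeta(x)E_1(U^\top x).$$
Here $\zeta=1$ for $\|x\|\le R/2$ and $\zeta=0$ for $\|x\|\ge R$. Also $W'=0$ on $[0,R/4]$ and $W'=1$ on $[R/2,\infty)$. Thus $\Phi_0$ and $\Phi_1$ are $C^\infty$, and $\Phi_0$ is coercive.

We have $\|\nabla\zeta\|\le C/R$ and $\|\nabla^2\zeta\|\le C/R^2$. The function $W(\|x\|)$ has gradient norm at most $1$ and Hessian norm at most $C/R$. On the ball of radius $R$, Lemma 3.1(b) gives $|E_0|\le CR$ and $|E_1|\le13T$. The product rule and Lemma 3.1(e) therefore yield
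$$\|\nabla\Phi_0\|\le C\sqrt B,\qquad\|\nabla^2\Phi_0\|\le C_1/T,\tag{8}$$
$$|\Phi_1|\le13T,\qquad\|\nabla\Phi_1\|\le CG,\qquad\|\nabla^2\Phi_1\|\le C,\tag{9}$$
where $C_1\ge1$ depends only on $k$. Since $\Phi_0(0)=-R$ and $\Phi_0\ge-R-TM\bar B$, we also have
$$\Phi_0(0)-\inf\Phi_0\le CTB.\tag{10}$$

**Step 3: The gradient is large before the last rank is found.** Let $\Phi=\Phi_0+\Phi_1$, and define the open sets
$$\mathcal G_t=\{x:\ \|x\|>R\ \text{ or }\ U^\top x\in O_t\}.$$
We claim that
$$\|\nabla\Phi(x)\|>\frac1{4A}\qquad\text{for all }x\in\mathcal G_{BT}.\tag{11}$$

Write $\rho=\|x\|$, $v=U^\top x$ and $p=-\nabla E(v)=T\nabla S(v)-\nabla H_1(v)$. Then
$$\nabla\Phi(x)=-\zeta(x)\,Up+b\,\frac x\rho,\qquad b=W'(\rho)+\frac{\psi'(\rho/R)E(v)}R\ge W'(\rho)\ge0.$$
The radial term is absent for $\rho<R/4$.

The vector $p$ is a sum of two nonnegative vectors, and $p_j=0$ whenever $v_j\ge2T$. Hence
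$$\langle Up,x\rangle=\langle p,v\rangle\le2T\sqrt N\,\|p\|\le R\|p\|/8.$$
For $\rho\ge R/4$, this gives $\langle Up,x/\rho\rangle\le\|p\|/2$. With $a=\zeta(x)\|p\|$, it follows for every $x$ that
$$\|\nabla\Phi(x)\|^2\ge a^2+b^2-ab\ge\tfrac34\max\{a,b\}^2.$$

Now let $x\in\mathcal G_{BT}$. If $\rho\ge R/2$, then $b\ge1$. Otherwise $a=\|p\|$ and $v\in O_{BT}$. In that case, if some $v_j<-1$, then $\|p\|\ge3/8$ by (7). If instead $v\ge-1$, then $\|p\|\ge1/A$ by Lemma 3.1(b) and (d). So $\max\{a,b\}\ge3/(8A)$ in all cases, which proves (11).

**Step 4: Each query reveals at most one rank.** Let $n=N+160R^2NBT$. Consider an algorithm that makes fewer than $BT$ queries to $(\Phi_0,\Phi_1)$, and fix its seed. After padding, it makes $BT-1$ queries and then outputs one more point.

Let $\Phi_0^t,\Phi_1^t$ be obtained by replacing $U^\top x$ with $\Pi_tU^\top x$. These functions depend only on the columns of $U$ of rank at most $t$. By (L1), they agree with $\Phi_0,\Phi_1$ on the open set $\mathcal G_t$, and so do all their derivatives.

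Run the algorithm in a simulation that answers query $t$ using $(\Phi_0^t,\Phi_1^t)$. Let $x_1,\dots,x_{BT}$ be the resulting queries and output. Then $x_t$ depends only on the columns of rank less than $t$. Conditionally on those columns, each column $U_j$ of rank at least $t$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Markov's inequality for $\langle U_j,x_t\rangle^2$ gives
$$\Pr\big(\|x_t\|\le R\ \text{ and }\ |\langle U_j,x_t\rangle|\ge1/4\big)\le\frac{16R^2}{n-N}.$$

By a union bound, with probability at least $9/10$ we have $x_t\in\mathcal G_t$ for all $t\le BT$. On this event every simulated answer is the true answer, so by induction the simulation is the true run. Its output then satisfies (11). Averaging over the seed extends this to randomized algorithms.

**Step 5: Scaling.** Set $\alpha=8A\delta$ and $\tau=C_1\alpha/T$, and define
$$F(x)=\alpha\tau\,\Phi_0(x/\tau),\qquad P(x)=\alpha\tau\big(\Phi_1(x/\tau)-\Phi_1(0)\big).$$
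The number $\Phi_1(0)$ does not depend on $U$, so queries to $(F,P)$ are equivalent to queries to $(\Phi_0,\Phi_1)$.

The required bounds on $P$ follow from (9). From (8) and (10),
$$\|\nabla^2F\|\le1,\qquad\|\nabla F\|\le C\delta\sqrt B,\qquad F(0)-\inf F\le C\delta^2B.$$
Choose $B=\lfloor c'/\delta^2\rfloor$, with $c'$ small enough that the last two bounds are at most $1/2$. For small $\delta$ we have $B\ge c'/(2\delta^2)\ge1$. By Step 4, an algorithm making fewer than $BT$ queries outputs, with probability at least $9/10$, a point where
$$\|\nabla(F+P)\|>\frac{\alpha}{4A}=2\delta.\qquad∎$$

### B.3 Proof of Lemma 3.3

We have $r=\sigma(y-q)$, where $q(x,y)=2X'(y/\omega)P(x)$. Since $\omega\ge\delta$ and $1\le G\le T$, Proposition 3.2 gives a constant $C_*\ge1$ such that
$$|q|\le C_*\delta^2,\qquad\|\nabla q\|\le C\Big(\delta G+\frac{\delta^2}\omega\Big)\le C_*\delta G,$$
$$\|\nabla^2q\|\le C\Big(T+\frac{\delta G}\omega+\frac{\delta^2}{\omega^2}\Big)\le C_*T.$$
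Suppose $C_*\delta G\le1/2$. Then $|q|\le\delta/2$ and $\|\nabla q\|\le1/2$. Since $q(x,0)=2P(x)$, also $|2P|\le\delta/2$ and $\|\nabla P\|\le1/4$.

**(a)** Assumption 2.1 follows from the bounds on $F$ and $\varphi$. We have $\partial_yr\in[\sigma/2,3\sigma/2]$ and $\|J\|=\|\nabla r\|\le3\sigma/2\le3/8$. Hence
$$\|\nabla h\|=2|r|\,\|\nabla r\|\ge\sigma|r|\ge|r|/\kappa,$$
which is Assumption 2.3. Since $P(0)=0$, we have $h(0)=0$.

On the slab $|y|\le\omega$,
$$r=\sigma(y-2P(x)),\qquad\nabla r=\sigma(-2\nabla P(x),\,1),\qquad\nabla f=(\nabla F(x),\,\tfrac12).\tag{12}$$
As $|2P|\le\omega$, the unique lower-level solution is $y^\star(x)=2P(x)$. Thus $\ell=F+\varphi(2P)=F+P$.

**(b)** The matrix $\nabla^2r=-\sigma\nabla^2q$ vanishes for $|y|>2\omega$. For $|y|\le2\omega$ we have $|r|\le\sigma(2\omega+\delta)\le5\delta$. Therefore, everywhere,
$$\|\nabla^2h\|\le2\|\nabla r\|^2+2|r|\,\|\nabla^2r\|\le\tfrac9{32}+10C_*\sigma\delta T\le1.$$

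**(c)** Using $\min\{a,b\}\le a^{1-\nu}b^\nu$ and $2\sigma\le1$,
$$\|J(z)-J(z')\|\le\sigma C_*\min\{2\delta G,\ T\|z-z'\|\}\le C_*(\delta G)^{1-\nu}T^\nu\|z-z'\|^\nu.$$

**(d)** If $|r|\le\delta$, then $|y|\le\delta/\sigma+\delta/2\le\omega$, so (12) applies. The residual $(e_x,e_y)=\nabla f+\mu\nabla r$ has components
$$e_y=\tfrac12+\mu\sigma,\qquad e_x=\nabla F-2\mu\sigma\nabla P.$$
Eliminating $\mu$ gives $\nabla(F+P)=e_x+2e_y\nabla P$. Its norm is at most $\delta+\delta/2\le2\delta$. ∎

### B.4 Proof of Theorem 4.1

Use the instance (3) with $k=1$, so that $G=\sqrt T$. Set
$$a=\min\Big\{\frac1{20C_*},\frac1{C_*^2}\Big\},\qquad T=\Big\lfloor\frac a{\sigma\delta}\Big\rfloor.$$
Since $\sigma\le1/4$, we have $T\ge a/(2\sigma\delta)\ge1$ for all $\delta$ below an absolute constant. Since $\sigma\ge8\delta$,
$$C_*\delta G\le C_*\sqrt{a\delta/\sigma}\le1/\sqrt8<1/2.$$
Also $20C_*\sigma\delta T\le1$. By Lemma 3.3(a) and (b), every realization satisfies Assumptions 2.1–2.3 and has the additional properties claimed. The dimension is polynomial in $1/\epsilon$ because $T\le1/\epsilon$.

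A query to $(f,g)$ at $(x,y)$ can be answered with one query to $(F,P)$ at $x$. By Lemma 3.3, an $\epsilon$-KKT point has $\|\nabla(F+P)(x)\|\le2\delta$, and so does any $x$ with $\|\nabla\ell(x)\|^2\le\epsilon$. Proposition 3.2 bounds the probability of either outcome by $1/10$ when the number of queries is below $cT/\delta^2$. Finally,
$$\frac T{\delta^2}\ge\frac a{2\sigma\delta^3}=\frac a2\min\Big\{\frac\kappa{\epsilon^{3/2}},\ \frac1{8\epsilon^2}\Big\}.$$
The probability bound is an average over $(F,P)$, so it holds for at least one fixed realization. ∎

### B.5 Proof of Theorem 4.2

Fix $z$ and let $z^s=z+s(0,r(z))$. By symmetry of $\nabla^2g$,
$$\frac d{ds}\nabla g(z^s)=J(z^s)^\top r(z)=\tfrac12\nabla h(z^s)+J(z^s)^\top\big(r(z)-r(z^s)\big).$$
By Assumption 2.2, this differs from $\frac12\nabla h(z)$ by at most $\frac32s\|r(z)\|$. Integration gives
$$\Big\|\frac2s\big(\nabla g(z^s)-\nabla g(z)\big)-\nabla h(z)\Big\|\le\tfrac32s\|r(z)\|.$$
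Let $V=f+\lambda h$, whose gradient is $(1+\lambda)$-Lipschitz. The choice of $s_t$ ensures that $\|d_t-\nabla V(z_t)\|\le\delta/4$.

If the algorithm does not stop at step $t$, then $\|\nabla V(z_t)\|>\delta/2$. The descent inequality gives
$$V(z_t)-V(z_{t+1})\ge\frac{\|\nabla V(z_t)\|^2-\|d_t-\nabla V(z_t)\|^2}{2(1+\lambda)}\ge\frac{3\epsilon}{32(1+\lambda)}.$$
Since $V\ge\inf f$ and $V(0)-\inf f\le1+\lambda\epsilon/2\le2$, there are at most $22(1+\lambda)/\epsilon$ updates.

At termination, $\|\nabla f+\lambda\nabla h\|\le\delta$. If $\lambda=2/\epsilon$, then $\lambda h\le V(0)-\inf f\le2$, so $h\le\epsilon$. If $\lambda=2\kappa/\delta$, then $\lambda\|\nabla h\|\le1+\delta\le2$, so $\|r\|\le2\kappa/\lambda=\delta$. In both cases the output is an $\epsilon$-KKT point. ∎

### B.6 Proof of Theorem 4.4

**Lower bounds.** Take $\beta\in(0,1]$ with $\beta<(1-\nu)/\nu$. Choose $k$ so large that
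$$\gamma:=(1-\nu)\Big(1-\frac\beta{2k}\Big)-\beta\nu>0.$$
Let $T$ be the largest $k$-th power not exceeding $\delta^{-\beta}/(20C_*)$. Then $T=\Theta(\delta^{-\beta})$ as $\delta\to0$, and
$$20C_*\sigma\delta T\le1,\qquad\delta G\le\delta^{1-\beta/(2k)}\to0,\qquad(\delta G)^{1-\nu}T^\nu\le\delta^\gamma\to0.$$
By Lemma 3.3, the instance (3) satisfies Assumptions 2.1–2.4 for small $\delta$. As in B.4,
$$\mathcal K_\nu(\epsilon,\kappa)=\Omega(T/\delta^2)=\Omega(\epsilon^{-1-\beta/2}).$$
If $\nu<1/2$, we may take $\beta=1$. If $\nu\ge1/2$, we take $\beta$ arbitrarily close to $(1-\nu)/\nu$. This proves both lower bounds.

**Upper bounds.** The upper bound in (a) follows from Theorem 4.2. For (b), let
$$\Gamma=6\kappa,\qquad\Psi(u)=\Gamma\sqrt{\epsilon+\|u\|^2},\qquad V=f+\Psi\circ r.$$
The function $\Psi$ is convex and $\Gamma$-Lipschitz, and its gradient is $(\Gamma/\delta)$-Lipschitz. Moreover,
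$$\nabla V=\nabla f+\lambda(z)\nabla h,\qquad\lambda(z)=\frac{3\kappa}{\sqrt{\epsilon+h(z)}}.$$
Suppose $\|\nabla V(z)\|\le\delta$. Then $\lambda(z)\|r\|/\kappa\le\lambda(z)\|\nabla h\|\le2$, which gives $9h\le4(\epsilon+h)$ and hence $h\le\epsilon$. So it suffices to find a point with $\|\nabla V\|\le\delta$.

Start at $0$, and move from $z$ to $z+s$, where $s$ minimizes the strongly convex model
$$\mathcal M(s)=f(z)+\langle\nabla f(z),s\rangle+\Psi\big(r(z)+J(z)s\big)+\|s\|^2+\frac{2\Gamma}{1+\nu}\|s\|^{1+\nu}.$$
This model is determined by one query. Assumption 2.4 gives
$$\|r(z+s)-r(z)-J(z)s\|\le\frac{\|s\|^{1+\nu}}{1+\nu}.$$
Together with $\mathcal M(s)\le\mathcal M(0)=V(z)$, this implies
$$V(z+s)\le\mathcal M(s)-\frac\Gamma{1+\nu}\|s\|^{1+\nu}\le V(z)-\frac\Gamma2\|s\|^{1+\nu}.\tag{13}$$

Next compare $\nabla V(z+s)$ with $\nabla\mathcal M(s)=0$. The changes in $\nabla f$, in $J$ and in the argument of $\nabla\Psi$ contribute at most $\|s\|$, $\Gamma\|s\|^\nu$ and $(\Gamma/\delta)\|s\|^{1+\nu}$, respectively. The two regularizers contribute at most $2\|s\|+2\Gamma\|s\|^\nu$. Hence
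$$\|\nabla V(z+s)\|\le3\|s\|+3\Gamma\|s\|^\nu+\frac\Gamma\delta\|s\|^{1+\nu}.$$

Set $s_*=(\delta/(7\Gamma))^{1/\nu}\le\delta$. If $\|s\|\le s_*$, the right-hand side is at most $7\Gamma s_*^\nu=\delta$, and we return $(z+s,\lambda(z+s))$. Since $V(0)-\inf V\le1+\Gamma\le2\Gamma$, inequality (13) bounds the number of steps with $\|s\|>s_*$ by
$$4s_*^{-(1+\nu)}=4\,(42\kappa)^{\frac{1+\nu}\nu}\,\epsilon^{-\frac{1+\nu}{2\nu}}.\qquad∎$$
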